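# Private Incentive-Aware PAC Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An incentive-compatible classifier leads data points to reveal their true features, and a classifier trained on those features may leak them. We determine, for every reporting structure and up to polylogarithmic factors, how many samples it takes to learn an incentive-compatible classifier with approximate differential privacy. Without privacy, Zhang and Conitzer showed that the relevant quantity is the largest number $d$ of mutually unreachable features. With privacy, it is the largest value $p$ of $\sum_i\log^*|C_i|$ over families of mutually unreachable *chains* of features. Excess loss $\alpha$ at privacy level $\varepsilon$ takes $\widetilde\Theta(d/\alpha^2+p/(\alpha\varepsilon))$ samples. The upper bound holds for proper learning of any class of incentive-compatible classifiers, and the lower bound holds even for improper learners. In particular, we obtain the private sample complexity of monotone classification on every partial order.

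## 1. Introduction

Suppose a lender approves customers on the basis of bank statements, and customers can understate their savings but cannot overstate them. Under a cutoff rule nobody gains by lying, so the lender's records contain true balances. The lender now uses these records to publish a new cutoff, say the smallest balance of a customer who repaid. The new rule is accurate and incentive compatible. It also announces one customer's exact savings.

Zhang & Conitzer (2021), whose model we use, show that incentive compatibility makes learning possible without restricting the hypothesis class. The number of samples needed is governed by a parameter of the reporting structure alone, its *intrinsic VC dimension*. They also note that eliciting true features raises privacy concerns. This suggests a question. Does the reporting structure still control the sample complexity when the features must be kept private, and through which parameter?

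**Our results.** We introduce the *private intrinsic dimension* $p$, which counts mutually unreachable chains, each weighted by the iterated logarithm of its length. For every hypothesis class, we give a private learner that returns a near-optimal incentive-compatible member of the class. Privacy adds $\widetilde O(p/(\alpha\varepsilon))$ samples. When all incentive-compatible classifiers are allowed, we show that $\Omega(p/(\alpha\varepsilon))$ samples are necessary. Both bounds hold for each reporting structure individually.

The main contribution is a private *closure* algorithm. Given positive examples, it finds a set of features that every consistent incentive-compatible classifier must accept, and that misses only $\widetilde O(p/\varepsilon)$ of the examples. It works even when no chain of a given decomposition holds enough data to be learned privately on its own.

**Related work.** Work on strategic PAC learning after Zhang & Conitzer (2021) has bounded the nonprivate sample complexity using the degree of the reporting structure (Cohen et al., 2024) or geometric definability (Filmus et al., 2026).

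Private learning was introduced by Kasiviswanathan et al. (2011). It is possible exactly for classes of finite Littlestone dimension (Alon et al., 2019; Bun et al., 2020), and a number of samples nearly linear in that dimension suffices (Moran & Yan, 2026). On a chain of length $k$, this bound pays $\log k$. The correct order is $\log^*k$, up to polylogarithmic factors (Bun et al., 2015; Alon et al., 2019; Cohen et al., 2023). Bounds of the latter kind are also known for axis-aligned rectangles (Sadigurschi & Stemmer, 2021; Cohen et al., 2023) and classes of VC dimension one (Yan, 2025).

The closest work on general partial orders is by Ghazi et al. (2022), whose purely private isotonic regression has error governed by $d\log|\mathcal X|$, where $d$ is the width. If the longest chain has $h$ elements, the results on thresholds place the sample complexity between $d+\log^*h$ and roughly $d\log^*h$. These can differ quadratically. We locate the answer for every order.

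Several of our tools are borrowed. We use the interior point and slicing theorems of Cohen et al. (2023). Searching over interval lengths goes back to Beimel et al. (2013). Our treatment of noisy labels follows the relabeling method of Beimel et al. (2015), as refined by Li et al. (2025). The lower bound is a weighted version of the direct-sum and resampling arguments of Bun et al. (2015), applied to the theorem of Alon et al. (2019).

## 2. Preliminaries

We write $\alpha,\beta\in(0,1/2]$ for the excess loss and failure probability, and $\varepsilon\in(0,1]$, $\delta\in(0,1/2]$ for the privacy parameters. The notation $\operatorname{polylog}(t)$ stands for $C\log^C(2t)$ with an absolute constant $C$. Let $\operatorname{tow}(1)=2$ and $\operatorname{tow}(t+1)=2^{\operatorname{tow}(t)}$. We define $\log^*k$ as the least $t\ge1$ with $\operatorname{tow}(t)\ge k$, so that $\log^*1=1$.

### 2.1. Background on Private Learning

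An algorithm $A$ is *$(\varepsilon,\delta)$-private* if $\Pr[A(S)\in E]\le e^\varepsilon\Pr[A(S')\in E]+\delta$ for all neighboring inputs $S,S'$ and all events $E$. Samples of a fixed size are neighbors if they differ in one entry. Our subroutines take multisets of variable size, which are neighbors if they differ by adding or removing one point. Points are always counted with multiplicity.

We use three standard facts (Dwork & Roth, 2014; Geng et al., 2020).

- *Composition.* Privacy parameters add when algorithms are run in sequence, even adaptively.
- *Exponential mechanism.* Suppose each of $K$ options has a score $s$ that changes by at most one between neighbors. Choosing an option with probability proportional to $e^{-\theta s}$ is $(2\theta,0)$-private. The chosen score exceeds the minimum by at most $(\ln K)/\theta$ in expectation, and by at most $\ln(K/\beta)/\theta$ with probability $1-\beta$.
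- *Noisy counts.* A count $N$ can be released $(\eta,\gamma)$-privately as a nonnegative number that always lies in $[N-b,N]$, where $b=O(\log(1/\gamma)/\eta)$. One subtracts shifted, truncated Laplace noise.

We also need the following results.

**Theorem 1 (Interior Points and Slicing; Cohen et al., 2023).** *Let $0<\eta<1$ and $0<\gamma\le1/2$.*

*(a) Let $W$ be a finite totally ordered set, and let $m\ge(\log^*|W|/\eta)\operatorname{polylog}(\log^*|W|/\gamma)$. There is an $(\eta,\gamma)$-private algorithm that, given $m$ elements of $W$, returns with probability at least $1/2$ an element weakly between the smallest and the largest.*

*(b) Fix total orders $<_1,\dots,<_\tau$ on a domain, positive integers $m_1,\dots,m_\tau$, and $(\eta,\gamma)$-private algorithms $A_1,\dots,A_\tau$ on multisets. In step $t$, remove from the input its first $m_t+G_t$ remaining points under $<_t$ (all of them, if fewer remain), and release the output of $A_t$ on the removed points. Here the $G_t$ are independent, with $\Pr[G_t=g]=(1-e^{-\eta})e^{-\eta g}$ for $g\ge0$. This procedure is $(c_1\eta\log(1/\gamma),\,3\tau\gamma)$-private, for an absolute constant $c_1\ge1$.*

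**Theorem 2 (Thresholds; Alon et al., 2019).** *There is a constant $c_0\in(0,10^{-3}]$ such that the following holds. Suppose a $(0.1,c_0/m^3)$-private, possibly improper algorithm learns thresholds on $k$ ordered points from $m$ samples, with loss at most $1/16$ with probability at least $15/16$ on every realizable distribution. Then $m\ge c_0\log^*k$.*

### 2.2. Strategic Manipulation and Incentive Compatibility

A *reporting structure* is a reflexive relation $\to$ on a feature space $\mathcal X$, where $x\to x'$ means that a point with feature $x$ can report $x'$. We identify a classifier with the set it accepts. All points prefer acceptance, so $f$ acts as the *effective classifier* $\widehat f=\{x:x\to x'\text{ for some }x'\in f\}$. Its strategic loss is $\widehat\ell_{\mathcal D}(f)=\Pr_{(x,y)\sim\mathcal D}[\widehat f(x)\ne y]$. The loss of a class is the least loss of a member. We write $\ell_{\mathcal D}$ and $\ell_S$ for the ordinary population and empirical losses.

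A classifier is *incentive compatible* (IC) if $\widehat f=f$. The IC members of a class $\mathcal H$ form $\mathcal H^{\mathrm{IC}}$.

Write $x\succeq x'$ if $x$ can reach $x'$ by a sequence of reports. IC classifiers cannot separate mutually reachable features, so we identify such features and treat $\succeq$ as a partial order. The IC classifiers are then exactly the upward-closed sets. The smallest one containing $P$ is
$${\uparrow}P=\{x:x\succeq x'\text{ for some }x'\in P\}.$$

The *intrinsic VC dimension* $d$ is the largest number of pairwise incomparable features. It equals the VC dimension of the class of all IC classifiers (Zhang & Conitzer, 2021). A *chain* is a totally ordered set of features. A finite $\mathcal X$ can be partitioned into $d$ chains (Dilworth, 1950), so IC classifiers label any $n$ features in at most $(n+1)^d$ ways.

## 3. The Private Intrinsic Dimension

We first explain why a new parameter is needed, and then state the algorithmic result behind our upper bounds.

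### 3.1. How the Intrinsic VC Dimension Fails

In the opening example with $h$ possible balances, $d=1$, but Theorem 2 requires $\Omega(\log^*h)$ samples. So the lengths of chains matter.

Their arrangement matters too. Suppose savings are held at one of $d$ banks, and moving them to another bank costs a fee $g$. Whatever the fee, there are $dh$ features, the intrinsic VC dimension is $d$, and the longest chain has $h$ elements. Yet our results show that the private sample complexity is governed by $\log^*h+d\log^*g$ (see Appendix B). When $\log^*h=d$, this ranges from $d$ to $d^2$ as the fee grows.

### 3.2. Independent Chains and Private Closure

**Definition 1 (Private Intrinsic Dimension).** Nonempty finite chains $C_1,\dots,C_s$ are *independent* if no feature in one is comparable to a feature in another. The *private intrinsic dimension* is
$$p=d_{\mathrm{priv}}(\mathcal X,\to)=\sup\Big\{\sum_{i=1}^s\log^*|C_i|\ :\ C_1,\dots,C_s\text{ are independent}\Big\}.$$

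If $h$ is the largest size of a chain, then $\max\{d,\log^*h\}\le p\le d\log^*h$. In particular, $p$ is finite exactly when the partial order is finite. Reversing the order leaves $p$ unchanged.

Without privacy, one can respond to positive examples $P$ by accepting ${\uparrow}P$. The next theorem approximates this set privately from the inside.

**Theorem 3 (Private Closure).** *Fix a reporting structure with $p<\infty$ and a bound $n$. There is an $(\varepsilon,\delta)$-private algorithm that maps any multiset $P$ of at most $n$ features to an IC classifier $U$ such that $U\subseteq{\uparrow}P$ always, and*
$$\mathbb E\,|P\setminus U|\le\frac p\varepsilon\operatorname{polylog}(np/\delta).$$

The algorithm and its analysis are in Appendix C. The remaining proofs are in Appendix A.

The idea is as follows. Privately selecting a feature from a segment of length $k$ consumes about $\log^*k$ data points, and the chain containing the segment may not have that many. But a point on *any* chain can contribute if it lies above the bottom of the segment. If many segments have too few points above them, a greedy argument extracts independent chains that contradict the definition of $p$.

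## 4. Private Incentive-Compatible Learning

We now turn Theorem 3 into a learner, show that its sample complexity is nearly optimal, and specialize to transitive structures.

### 4.1. A Hypothesis-Class-Independent Upper Bound

Apply Theorem 3 to the positive examples, and to the negative examples with the order reversed. This yields one set that the target must accept and one that it must reject. Any classifier respecting both is accurate on the sample, whichever class it comes from. A relabeling step extends this to noisy data.

**Theorem 4 (Sample Complexity of Private IC Learning).** *Fix a reporting structure with $p<\infty$ and a class $\mathcal H$ with $\mathcal H^{\mathrm{IC}}\neq\emptyset$. There is an $(\varepsilon,\delta)$-private algorithm that, given*
$$n=O\Big(\frac{d+\log(1/\beta)}{\alpha^2}\Big)+\frac{p}{\alpha\varepsilon}\operatorname{polylog}\Big(\frac{p}{\alpha\beta\varepsilon\delta}\Big)$$
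*iid samples from any $\mathcal D$, returns $f\in\mathcal H^{\mathrm{IC}}$ such that $\widehat\ell_{\mathcal D}(f)\le\widehat\ell_{\mathcal D}(\mathcal H^{\mathrm{IC}})+\alpha$ with probability at least $1-\beta$. In the realizable case, where $\widehat\ell_{\mathcal D}(\mathcal H^{\mathrm{IC}})=0$, the first term can be dropped.*

### 4.2. Free Learning and a Matching Lower Bound

In *free* IC learning, $\mathcal H=2^{\mathcal X}$, so the learner competes with all IC classifiers.

**Theorem 5 (Lower Bound).** *There is a constant $c>0$ such that the following holds. Fix a reporting structure with $2\le p\le\infty$, and let $\alpha,\beta\le10^{-3}$ and $\delta\le c/n^4$. Suppose an $(\varepsilon,\delta)$-private algorithm, given $n$ samples from any distribution realizable by an IC classifier, achieves strategic loss at most $\alpha$ with probability at least $1-\beta$. Then $n\ge cp/(\alpha\varepsilon)$, even if the output need not be IC.*

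Combine this with the nonprivate lower bound $\Omega(d/\alpha^2)$. For finite $p\ge2$, $\alpha,\beta\le10^{-3}$ and $\delta\le c(\alpha\varepsilon/p)^4$, the sample complexity of private free IC learning is
$$\widetilde\Theta\Big(\frac p{\alpha\varepsilon}\Big)\ \text{ in the realizable case},\qquad \widetilde\Theta\Big(\frac d{\alpha^2}+\frac p{\alpha\varepsilon}\Big)\ \text{ in general}.$$

We make two remarks. First, the tilde hides only $\operatorname{polylog}(p/(\alpha\beta\varepsilon\delta))$. A factor of this kind already appears in Theorem 1(a), and our improvement over $d\log^*h$ is visible when $d$ and $\log^*h$ both exceed it. Second, the bounds are statistical. The relabeling step may take exponential time.

### 4.3. Transitive Reporting

When $\to$ is transitive, every effective classifier is IC. This is the revelation principle of Zhang & Conitzer (2021), and it lets us drop the requirement of incentive compatibility.

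**Theorem 6 (Private Incentive-Aware Learning).** *If $\to$ is transitive and $p<\infty$, then Theorem 4 holds for every nonempty class $\mathcal H$ with $\mathcal H$ in place of $\mathcal H^{\mathrm{IC}}$.*

## Broader Impact

Potential positive impact:

- An institution can publish a rule that rewards truthful reporting while limiting what the rule reveals about any training record.

Potential negative impact:

- The guarantee covers only the published classifier. The institution still sees the true features, and the guarantee could be mistaken for protection against the institution itself.

## A. Omitted Proofs

**Proof of Theorem 4.** Let $\mathcal G=\mathcal H^{\mathrm{IC}}$.

*Consistent samples.* Define an algorithm $A$ on labeled multisets of size at most $n$. Apply Theorem 3 with parameters $(1,\delta)$ to the positive examples, obtaining $U$. Apply it with the order reversed to the negative examples, obtaining $V$. Return the first $f\in\mathcal G$, in a fixed enumeration, with $U\subseteq f$ and $V\cap f=\emptyset$. If there is none, return a fixed member of $\mathcal G$.

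Each example enters only one call, so $A$ is $(1,\delta)$-private. Any member of $\mathcal G$ consistent with the input contains $U$ and avoids $V$. On consistent inputs the search therefore succeeds, and $A$ makes at most $F=p\operatorname{polylog}(np/\delta)$ mistakes in expectation.

*Arbitrary samples.* Let $S=((x_i,y_i))_{i\le n}$ and $\theta=\varepsilon/10$. Form $T\subseteq[n]$ by including each index independently with probability $\theta$. For each labeling $g$ of $(x_i)_{i\in T}$ induced by $\mathcal G$, let $\operatorname{score}(g)$ be the fewest mistakes on all of $S$ made by a member of $\mathcal G$ inducing $g$. Draw $g$ with probability proportional to $e^{-\theta\operatorname{score}(g)}$. Return the output $f$ of $A$ on $((x_i,g_i))_{i\in T}$.

*Privacy.* Let $S,S'$ differ in entry $1$, and condition on $T_0=T\setminus\{1\}$. For a labeling $g_0$ of $T_0$ induced by $\mathcal G$, let $s(g_0)$ be its score computed without entry $1$. Let $\pi(g_0)\propto e^{-\theta s(g_0)}$. The distribution $\pi$ is the same for both samples. For either sample, the following hold.

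- If $1\notin T$, the score of $g_0$ lies in $[s(g_0),s(g_0)+1]$. So $g_0$ is drawn with probability between $e^{-\theta}\pi(g_0)$ and $e^\theta\pi(g_0)$.
- If $1\in T$, then $g_0$ has one or two extensions. Their total weight is between $e^{-\theta}$ and $2$ times $e^{-\theta s(g_0)}$. So an extension of $g_0$ is drawn with probability at most $2e^\theta\pi(g_0)$.

Fix an event, and let $a$ be its probability when $A$ is run on $T_0$ labeled by $g_0\sim\pi$. Under $S'$, the event has probability at least $(1-\theta)e^{-\theta}a$. Under $S$, by the privacy of $A$, it has probability at most
$$(1-\theta)e^\theta a+\theta(2e^{\theta+1}a+\delta).$$
The ratio of the coefficients of $a$ is $e^{2\theta}(1+2e\theta/(1-\theta))\le e^{10\theta}$. So the algorithm is $(\varepsilon,\delta)$-private.

*Accuracy.* Let $\mathrm{OPT}$ be the fewest mistakes on $S$ of any member of $\mathcal G$, and let $f^\circ$ attain $\operatorname{score}(g)$. In expectation, $f^\circ$ makes at most $\mathrm{OPT}+d\ln(n+1)/\theta$ mistakes on $S$, and $f$ disagrees with $f^\circ$ on at most $F$ indices of $T$.

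For any fixed $\Delta\subseteq[n]$,
$$\mathbb E\exp\big(\theta|\Delta|/2-|\Delta\cap T|\big)=\Big(e^{\theta/2}\big(1-\theta(1-e^{-1})\big)\Big)^{|\Delta|}\le1.$$
At most $(n+1)^{2d}$ sets $\Delta$ are disagreement sets of two members of $\mathcal G$. By Jensen's inequality, the expected maximum of $\theta|\Delta|/2-|\Delta\cap T|$ over these sets is at most $2d\ln(n+1)$. Hence $f$ and $f^\circ$ disagree on at most $(2/\theta)(F+2d\ln(n+1))$ entries of $S$ in expectation. Since $d\le p$, the expected number of mistakes of $f$ is at most
$$\mathrm{OPT}+(p/\varepsilon)\operatorname{polylog}(np/\delta).$$

*Confidence and generalization.* Run $k=\lceil\log_2(4/\beta)\rceil$ independent copies with parameters $(\varepsilon/(2k),\delta/k)$. By Markov's inequality, except with probability $\beta/4$, some copy exceeds $\mathrm{OPT}$ by at most twice its expected excess. Select a copy by the exponential mechanism, using the remaining budget $\varepsilon/2$. With probability $1-\beta/2$, the excess empirical loss is at most
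$$\frac{p}{\varepsilon n}\operatorname{polylog}\Big(\frac{np}{\beta\delta}\Big)\le\frac\alpha2$$
for the stated $n$.

The class $\mathcal G$ has VC dimension at most $d$, and its strategic and ordinary losses coincide. We finish with standard VC bounds (Anthony & Bartlett, 1999), each holding with probability $1-\beta/2$. With $O((d+\log(1/\beta))/\alpha^2)$ samples, all empirical losses are within $\alpha/4$ of the population losses. For the realizable case, $O((d\log(1/\alpha)+\log(1/\beta))/\alpha)$ samples ensure that empirical loss at most $\alpha/2$ implies population loss at most $\alpha$. This number is absorbed by the second term of $n$. □

**Proof of Theorem 5.** Take any independent family of chains whose $\log^*$-weights sum to some $p'\ge2$. If it has several chains, discard a shortest one and let $x_0$ be a feature of it. Otherwise, remove the top feature of the only chain and call it $x_0$.

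We are left with independent chains $C_1,\dots,C_s$, with weights $w_i=\log^*|C_i|$ of total $w\ge p'/2$, and no feature in them is $\succeq x_0$. Therefore any choice of one upward-closed subset of each chain extends to an IC classifier that accepts $x_0$.

Suppose $n<cp'/(\alpha\varepsilon)$. Put
$$\lambda=1000\alpha\le1,\qquad\lambda_i=\lambda w_i/w,\qquad m_i=\lceil40\varepsilon n\lambda_i\rceil\le40n.$$
For small enough $c$, we have $40\varepsilon n\lambda_i<c_0w_i/2$. So either $m_i=1$ or $m_i<c_0w_i$.

*Hard priors.* Consider the $(0.1,c_0/m_i^3)$-private algorithms that map $m_i$ labeled points of $C_i$ to a labeling of $C_i$. Each has expected loss greater than $1/256$ on some distribution realizable by a threshold. If $m_i<c_0w_i$, this follows from Theorem 2 and Markov's inequality. If $m_i=1$, it follows by comparing the point masses on $(x,0)$ and $(x,1)$, since $255/256>e^{0.1}/256+c_0$.

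These algorithms form a compact convex set, on which expected loss is affine. By compactness, finitely many distributions suffice to defeat all of them. The minimax theorem then gives a prior $\pi_i$ on realizable distributions under which every such algorithm has average expected loss greater than $1/256$.

*Combining the chains.* Independently for each $i$, draw $\mathcal D_i\sim\pi_i$ and $S_i\sim\mathcal D_i^{m_i}$. Let $\mu$ put mass $1-\lambda$ on $(x_0,1)$ and spread mass $\lambda_i$ uniformly over $S_i$. Run the given learner on $n$ draws from $\mu$, and let $f$ be the effective classifier of its output. Since $\mu$ is realizable,
$$\mathbb E\sum_i\frac{w_i}w\,\ell_{S_i}(f)\le\frac\alpha\lambda+\beta\le\frac1{500}.$$
Fix $i$ with $\mathbb E\,\ell_{S_i}(f)\le1/500$. Let $A_i$ take $S_i$ as input, simulate the rest of the experiment, and return $f|_{C_i}$.

*Privacy of $A_i$.* Replacing an entry $z$ of $S_i$ by $z'$ moves mass $q=\lambda_i/m_i\le1/(40\varepsilon n)$ of $\mu$ from $z$ to $z'$. Switch the $n$ draws to the new distribution one at a time. For a given draw and output event, let $v$, $v'$ and $v_0$ be the probabilities of the event when that draw is $z$, is $z'$, or comes from the unmoved part of $\mu$. Privacy gives $v\le e^\varepsilon\min\{v',v_0\}+\delta$, and so
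$$v-v'\le2\varepsilon\big((1-q)v_0+qv'\big)+\delta.$$
Thus the probability before the switch is at most $1+2\varepsilon q$ times the probability after it, plus $\delta$. After $n$ switches, we find that $A_i$ is $(0.05,2n\delta)$-private. For small enough $c$, we have $2n\delta\le c_0/m_i^3$.

Finally, replace a random entry of $S_i$ by a fresh test point. Privacy gives
$$\mathbb E\,\ell_{\mathcal D_i}(f)\le e^{0.1}\,\mathbb E\,\ell_{S_i}(f)+c_0\le\frac{e^{0.1}}{500}+10^{-3}<\frac1{256},$$
contradicting the choice of $\pi_i$. Hence $n\ge cp'/(\alpha\varepsilon)$. Take the supremum over $p'$. □

**Proof of Theorem 6.** By transitivity, $\widehat f={\uparrow}f$ for every $f$. Apply Theorem 4 to the class $\{\widehat f:f\in\mathcal H\}$, all of whose members are IC. Map its output to a fixed member of $\mathcal H$ with that effective classifier. This affects neither the privacy nor the strategic loss. □

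## B. Useful Examples

**Savings with a transfer fee.** Let $\mathcal X=[d]\times[h]$ and $1\le g\le h$. Let $(i,a)\to(j,b)$ if $i=j$ and $b\le a$, or if $b\le a-g$. This is a partial order of width $d$ whose longest chain has $h$ elements.

One bank gives $p\ge\log^*h$. The $d$ chains $\{i\}\times[g]$ are independent, so $p\ge d\log^*g$. Conversely, incomparable features have balances differing by less than $g$. In an independent family of two or more chains, every chain therefore has fewer than $2g$ elements. Hence $p=\Theta(\log^*h+d\log^*g)$.

**Savings with certificates.** A customer has a balance in $[h]$ and a subset of $s$ certificates, and may understate the first and withhold any of the second. Let $h\ge(s+1)^2$. The features split into $2^s$ chains, one for each set of certificates.

Choose $s+1$ disjoint ranges of $\lfloor h/(s+1)\rfloor$ consecutive balances, and give sets with more certificates lower ranges. The resulting $2^s$ chains are independent. No chain has more than $h+s$ elements, so $d=2^s$ and $p=\Theta(d\log^*h)$. Here the two costs multiply, whereas with a constant fee they add.

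## C. Algorithm for Private Closure

We give a procedure that covers a constant fraction of its input in expectation, and then repeat it. The definition of $p$ enters through the following lemma, whose proof is the usual greedy argument for Turán-type bounds.

**Lemma 1.** *Let $t\ge0$, let $I_1,\dots,I_s$ be nonempty finite chains, and let $R_j$ be a multiset of features that are all $\succeq\max I_j$. Suppose that, for each $i$, at most $t\log^*|I_i|$ points of $R_1,\dots,R_s$ together are $\succeq\min I_i$. Then $\sum_j|R_j|\le2tp$.*

*Proof.* Discard the indices with $R_j$ empty. Draw an arc $(i,j)$ if $\min I_i\preceq\max I_j$, including loops. Let $\mathrm{out}(i)$ and $\mathrm{in}(i)$ be the sums of $|R_j|$ over the out-neighbors and in-neighbors of $i$. By assumption, $\mathrm{out}(i)\le t\log^*|I_i|$.

Since $\sum_i|R_i|\,\mathrm{out}(i)=\sum_i|R_i|\,\mathrm{in}(i)$, some $i$ has $\mathrm{in}(i)\le\mathrm{out}(i)$. Select it, and delete it together with all its neighbors. The deleted multisets have total size at most $2t\log^*|I_i|$. Repeat in the remaining graph until it is empty.

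No arc joins two distinct selected indices, so their chains are independent. Their $\log^*$-weights therefore sum to at most $p$. □

**Blocks.** Partition $\mathcal X$ into chains $C_1,\dots,C_d$. Let $k_0=1$ and $k_j=\operatorname{tow}(2^j)$ for $j\ge1$, so that $\log^*k_j=2^j$. Let $J$ be the least index with $k_J\ge\max_i|C_i|$. Then $2^J\le2p$. For each level $j\le J$, cut every chain into consecutive *blocks* of $k_j$ features, the last possibly shorter. At level $J$, each chain is a single block.

**Parameters.** One round will be $(\eta,\gamma)$-private. Let $K=J+1+\lceil\log_2(n+2)\rceil$. Every noisy count uses parameters $(\eta/(2K),\gamma/(2K))$ and has error at most an integer $b\ge1$.

Theorem 1 is used with $\gamma'=\gamma/(6n)$ and $\eta'=\eta/(2c_1\log(1/\gamma'))$. Let $u\ge1/\eta'$ be an integer such that $u\log^*|W|$ points suffice in Theorem 1(a) for every block $W$. We can take
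$$b,u\le\eta^{-1}\operatorname{polylog}(np/\gamma).$$

**Algorithm 1 (One Round of Private Closure).**

*Input:* a multiset $P$ of at most $n$ features.

1. Compute a noisy count $\widetilde N(W)$ of $P\cap W$ for every block at every level. Let $\widetilde N_i$ be the count of the level-$J$ block $C_i$. Call $i$ *active* if $\widetilde N_i\ge16b$.

2. For each active $i$, let $j_i$ be the lowest level with a block $W_i\subseteq C_i$ such that $\widetilde N(W_i)\ge\widetilde N_i/8$. Fix such a block, set $w_i=2^{j_i}$, and make $\min W_i$ a *candidate*. For $x\in\mathcal X$, let $\rho_i(x)$ be the largest element of $W_i$ that is $\preceq x$, or $\min W_i$ if there is none.

3. Let $Y=\sum_{i\text{ active}}\widetilde N_i/w_i$. On a working copy of $P$, repeat the following $\tau=\lfloor Y/(48u)\rfloor$ times.
   - Draw an active $i$ with probability $\widetilde N_i/(w_iY)$.
   - Remove the first $2uw_i+G$ remaining points in decreasing order of $\rho_i$. Here $G$ is the noise of Theorem 1(b), and ties are broken by a fixed order on $\mathcal X$.
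   - List their $\rho_i$-values in decreasing order, padding with $\min W_i$ if necessary. Run Theorem 1(a) over $W_i$ on entries $uw_i+1,\dots,2uw_i$, and make the result a candidate.

4. On each chain $C_i$, run a binary search over its candidates. To test $z$, compute a noisy count of the points of $P\cap C_i$ that are $\preceq z$. If it is positive, *certify* $z$ and continue below it. Otherwise continue above it.

*Output:* $U={\uparrow}Z$, where $Z$ is the set of certified candidates.

**Lemma 2.** *Algorithm 1 is $(\eta,\gamma)$-private, and $U\subseteq{\uparrow}P$ always. If $|P|\ge Bp$, where $B=\max\{34b,256u\}$, then $\mathbb E|P\cap U|\ge|P|/1536$.*

*Proof.* *Privacy.* We have $\tau\le Y\le n$, so each chain has at most $n+1$ candidates. A point affects $J+1$ counts in Step 1, and only the search on its own chain in Step 4. It thus affects at most $K$ counts, which together cost $(\eta/2,\gamma/2)$.

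Given the output of Step 1 and the random indices, Step 3 is an instance of Theorem 1(b). Indeed, adding a point to a slice changes the multiset passed to the interior point algorithm by at most one replacement. So Step 3 costs $(\eta/2,\gamma/2)$.

*Certification.* Noisy counts never overestimate, so every certified candidate lies in ${\uparrow}P$. For active $i$, let $a_i$ be the $(b+1)$-st smallest point of $P\cap C_i$. A test on $C_i$ can fail only at a candidate strictly below $a_i$. Consequently,
$$\text{every candidate }z\in C_i\text{ with }z\succeq a_i\text{ belongs to }U.\tag{1}$$

*Settled chains.* From now on, assume $|P|\ge Bp$ and condition on Steps 1 and 2. Let $M=\sum_{i\text{ active}}\widetilde N_i$. An inactive chain holds fewer than $17b$ points, and an active one is undercounted by at most $b$. So
$$M\ge|P|-17bd\ge|P|/2\ge128up.$$

Call an active $i$ *settled* if $\min W_i\succeq a_i$, and *unsettled* otherwise. If $i$ is settled, then by (1), $U$ contains all of $W_i$, and hence at least $\widetilde N_i/8$ points of $P\cap C_i$. If the settled chains contribute at least $M/2$ to $M$, then $|P\cap U|\ge M/16$ and we are done. Assume instead that the unsettled chains contribute at least $M/2$.

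*Unsettled chains.* Let $i$ be unsettled. The block $W_i$ holds at least $2b\ge b+1$ points, so $\min W_i\prec a_i\preceq\max W_i$. In particular, $a_i\in W_i$ and $j_i\ge1$.

By the choice of $j_i$, every block of $C_i$ at level $j_i-1$ holds fewer than $\widetilde N_i/8+b\le3\widetilde N_i/16$ points. Let $I_i$ consist of $k_{j_i-1}$ consecutive features of $C_i$ starting at $a_i$, or as many as exist. It meets at most two such blocks, and at most $b\le\widetilde N_i/16$ points of $P\cap C_i$ lie below it. So the multiset $Q_i$ of points of $P\cap C_i$ strictly above $I_i$ satisfies
$$|Q_i|\ge\widetilde N_i/2.$$
Since $Q_i$ is nonempty, $I_i$ has its full length, and $\log^*|I_i|=w_i/2$.

*One iteration of Step 3.* Condition on the earlier iterations, and let $D$ be the number of points they removed. Call an unsettled $i$ *good* if at least $2uw_i$ remaining points are $\succeq a_i$, and *bad* otherwise.

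Apply Lemma 1 to the bad indices, with $t=4u$ and with $R_i$ the remaining part of $Q_i$. It gives $\sum_{i\text{ bad}}|R_i|\le8up$. Hence $\sum_{i\text{ bad}}\widetilde N_i\le2(8up+D)$, and
$$\sum_{i\text{ good}}\widetilde N_i\ge M/2-16up-2D.\tag{2}$$

Suppose a good $i$ is drawn. The first $2uw_i$ removed points all satisfy $x\succeq\rho_i(x)\succeq a_i$. With probability at least $1/2$, the interior point algorithm succeeds. Its output $z$ then satisfies $z\succeq a_i$, and the first $uw_i$ removed points are all $\succeq z$. By (1), these points lie in $U$, and we credit them to this iteration. The conditional expected credit is at least
$$\sum_{i\text{ good}}\frac{\widetilde N_i}{w_iY}\cdot\frac{uw_i}2=\frac u{2Y}\sum_{i\text{ good}}\widetilde N_i.\tag{3}$$

*Summing over iterations.* Since $\mathbb EG\le1/\eta'\le u$, an iteration removes at most $3uM/Y$ points in expectation. So $\mathbb ED\le3u\tau M/Y\le M/16$ at every iteration. The right side of (2) therefore has expectation at least $M/2-M/8-M/8=M/4$.

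Also, $Y\ge M/(2p)\ge64u$, so $\tau\ge Y/(96u)$. Credited points are removed, so none is credited twice. Summing (3) gives
$$\mathbb E|P\cap U|\ge\frac Y{96u}\cdot\frac u{2Y}\cdot\frac M4=\frac M{768}\ge\frac{|P|}{1536}.\qquad\square$$

**Proof of Theorem 3.** Let $\kappa=1/1536$ and $r=\lceil\ln(2n)/\kappa\rceil$. Run Algorithm 1 for $r$ rounds with $(\eta,\gamma)=(\varepsilon/r,\delta/r)$, each time on the points of $P$ not covered by earlier outputs. Return the union $U$ of the outputs. It is upward closed and contained in ${\uparrow}P$.

Given the earlier outputs, neighboring inputs leave equal or neighboring multisets uncovered. Composition therefore gives $(\varepsilon,\delta)$-privacy.

Let $N_t$ be the number of uncovered points after $t$ rounds. By Lemma 2 when $N_t\ge Bp$, and because $N_{t+1}\le N_t$ otherwise,
$$\mathbb E[N_{t+1}\mid N_t]\le(1-\kappa)N_t+\kappa Bp.$$
Thus
$$\mathbb EN_r\le(1-\kappa)^rn+Bp\le1+Bp\le\frac p\varepsilon\operatorname{polylog}(np/\delta).\qquad\square$$
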